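# Where to preserve the model: server and worker memory under bidirectional compression

Claude

*Autonomous unpublished manuscript*

## Abstract

`MCM` removes downlink compression from the asymptotic variance of distributed SGD by keeping a private model on the server. We determine how much private state is needed, and where it must be stored.

We consider $N$ homogeneous workers, a smooth strongly convex objective on $\mathbb R^d$, and sub-Gaussian gradient noise. Uplink messages have $d/\omega_{\rm up}$ bits and broadcasts have $d/\omega_{\rm dwn}$ bits, both at least $10\log_2d$. Between rounds, the server keeps $S$ private bits and worker $i$ keeps $S_i$. Past broadcasts and shared randomness are free. Over all algorithms, the best long-run efficiency relative to uncompressed SGD is

$$\frac1N\sum_{i=1}^N\min\left\{1,\ \frac{2S_i}{d\log_2\omega_{\rm up}},\ \frac{2(S+S_i)}{d\log_2\omega_{\rm dwn}}\right\}+o(1)$$

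as both compression levels grow, uniformly in $N$, $d$ and the memory sizes. In particular, the workers' memories cannot be pooled to replace a preserved central model, even over an unlimited uplink. For equal worker memories, we also determine the efficiency up to universal constants at all compression levels meeting the message-size condition.

## 1 Introduction

In bidirectional compression, a server and $N$ workers minimize a function while exchanging short messages in both directions. `Artemis` [PD20] updates the model with the compressed broadcast, and its variance bound carries a factor $(1+\omega_{\rm up})(1+\omega_{\rm dwn})$. `MCM`, due to Philippenko and Dieuleveut [PD21], instead *preserves* the central model. This reduces the asymptotic factor to $1+\omega_{\rm up}$.

This comparison of two algorithms does not show that preserving the central model is necessary. Preservation means that the server remembers something it has not broadcast. The workers produced that information and together have far more storage, so they might hold it instead. The server could even read their memories in every round and use the broadcast to coordinate them.

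We show that such coordination gains nothing to first order. Against a narrow downlink, one bit on the server is worth one bit on *every* worker.

**Contributions.** In the model of Section 2 and under the assumptions of Section 3:

1. We prove a finite-time lower bound for all algorithms (Theorem 1). Its downlink term involves the server's memory plus the *average* worker memory. Treating the network as one memory-limited machine would give the *sum*, which is $N$ times larger.
2. We give a matching algorithm. This yields the asymptotic efficiency, with sharp constants, for any memory profile under strong compression (Theorem 2).
3. For equal worker memories, we obtain the asymptotic rate up to constants, in the strongly convex and convex cases (Theorem 3). This identifies when a preserved model helps at all.

The main tool is an entropy-power-type inequality that tolerates broadcast feedback, with no loss in $N$ or $d$ (Lemma 2).

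## 2 Problem statement

### 2.1 Bidirectional compression with limited memory

We minimize $F:\mathbb R^d\to\mathbb R$. At any time, the *public information* consists of the round number, all past broadcasts, and a shared random seed. Private memories start empty. Round $k$ proceeds as follows.

**Uplink communication.** Worker $i$ chooses a point using the public information and its memory $M^i_{k-1}$. It obtains a stochastic gradient $g_k^i$ there and sends the server a message $U_k^i$ of $b_{\rm up}$ bits.

**Downlink communication.** From the public information, its memory $M_{k-1}$ and the messages $(U_k^i)_i$, the server computes a broadcast $Y_k$ of $b_{\rm dwn}$ bits and a new memory $M_k$ of $S$ bits. Worker $i$ then computes a new memory $M_k^i$ of $S_i$ bits from everything available to it.

The output $w_K$ is a function of the public information and $M_K$. All maps are arbitrary and measurable, and working space within a round is free. Private randomness can be included in the seed. We allow $b_{\rm up}=\infty$.

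We set $\omega_{\rm up}=d/b_{\rm up}$ and $\omega_{\rm dwn}=d/b_{\rm dwn}$. Under strong compression, these are the orders of the best variance constants of unbiased compressors with these budgets; see [SSR20].

**Remark 1 (Preserved and degraded models).** A degraded model, and the downlink memory $H_k$ of `MCM`, are functions of past broadcasts, so they cost nothing here. Without uplink memory, `Artemis` corresponds to $S=S_i=0$, and `MCM` to $S=\infty$, $S_i=0$.

### 2.2 Related work

**Compressed optimization.** `EF21-P` [GTR23] improves the dependence of `MCM` on downlink compression and also keeps a full server model. The lower bounds of [HCYY22, Tyu25] do not restrict memory. `ConEF` [LZR+23] compresses error-feedback buffers and proves upper bounds.

**Memory lower bounds.** The closest results concern one streaming machine. The coin problem requires logarithmic memory [BGW20], with direct-sum and multi-pass extensions in [BGL+24]. Wu, Wang and Deng [WWD26] find the minimax rate of finite-memory Gaussian mean estimation up to constants. The logarithms in our formula have the same origin, and Lemma 1 is a second-moment relative of the information cost of [BGW20]. Our subject is how memories on different machines combine.

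**Techniques.** Combining Fisher information with the van Trees inequality follows work on communication-limited estimation [BHÖ20]. Without feedback, the averaging in Lemma 2 is the entropy-power step of the Gaussian CEO problem [Ooh98]. We use Lehec's drift approach to that inequality [Leh13], together with decoupling as in [RV13]. The algorithm uses stochastic rounding [AGL+17], random rotations [SYKM17], and heavy-tailed shared thresholds for exact unbiasedness (see [JGC26]).

## 3 Assumptions and theoretical analysis

**Assumption 1 (Objective).** $F$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$. Its minimizer satisfies $\|w_*\|\le R$.

**Assumption 2 (Noise).** Each query uses fresh independent randomness. At every $w$, the noise $\zeta=g_k^i(w)-\nabla F(w)$ is centered and satisfies $\mathbb E\|\zeta\|^2\le\sigma^2$ and $(\mathbb E\|\zeta\|^q)^{1/q}\le\sigma\sqrt q$ for all $q\ge2$.

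**Assumption 3 (Message size).** $d\ge2$ and $b_{\rm up},b_{\rm dwn}\ge10\log_2d$.

Algorithms know $L,\mu,R,\sigma$. Assumption 3 is needed only for the upper bounds.

**Notations and settings.** Let $\mathcal R_K$ be the minimax value of $\mathbb E\|w_K-w_*\|^2$ under Assumptions 1 and 2. With all other parameters fixed, define

$$\mathrm{Eff}=\liminf_{K\to\infty}\frac{\sigma^2}{\mu^2NK\,\mathcal R_K}.$$

Without compression, $\mathrm{Eff}=1$, so $1/\mathrm{Eff}$ is the factor by which the variance increases. Write $\Lambda_n=\sum_{j\le n}1/j$.

**Theorem 1 (Lower bound).** *Partition the workers into sets $\mathcal A,\mathcal B,\mathcal C$, with $\mathcal B=\emptyset$ if $b_{\rm up}=\infty$. Let $S_{\mathcal C}$ be the average of $S_i$ over $\mathcal C$. For all integers $K,n,n'\ge1$,*

$$\mathcal R_K\ge\frac{\sigma^2}{\mu^2J/d+\pi^2\sigma^2/R^2},$$

*where*

$$\begin{aligned}J={}&|\mathcal A|Kd+\frac{2\ln2\,(K+n)}{\Lambda_n}\sum_{i\in\mathcal B}(S_i+nb_{\rm up})\\&+\frac{2\ln2\,(K+n')}{\Lambda_{n'}}\,|\mathcal C|\left[S+\left(\sqrt{S_{\mathcal C}}+7\sqrt{n'b_{\rm dwn}}\right)^2\right].\end{aligned}$$

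*The bound holds already for $F(w)=\frac\mu2\|w-\theta\|^2$ with Gaussian noise.*

**Worker-dependent downlink.** If the server sends $G$ different messages, as in `Rand-MCM-G`, Theorem 1 holds with $Gb_{\rm dwn}$ in place of $b_{\rm dwn}$. Indeed, we may reveal all $G$ messages to everyone.

**Theorem 2 (Exact efficiency).** *For every $\varepsilon>0$ there is an $\omega_0$, depending only on $\varepsilon$, with the following property. Under Assumptions 1 to 3, if $\omega_{\rm up},\omega_{\rm dwn}\ge\omega_0$, then*

$$\left|\mathrm{Eff}-\frac1N\sum_{i=1}^N\min\left\{1,\frac{2S_i}{d\log_2\omega_{\rm up}},\frac{2(S+S_i)}{d\log_2\omega_{\rm dwn}}\right\}\right|\le\varepsilon.$$

*If $b_{\rm up}=\infty$ and $\omega_{\rm dwn}\ge\omega_0$, the same holds with the middle term removed.*

**Memories do not pool.** Take an unlimited uplink, a server without private memory, and $s$ bits per coordinate on each worker. The efficiency is $\min\{1,2s/\log_2\omega_{\rm dwn}\}+o(1)$, however many workers there are. The same $sd$ bits, stored once on the server, achieve the same efficiency.

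**Where to preserve.** With equal worker memories, efficiency $1-o(1)$ requires $(\frac12-o(1))\log_2\omega_{\rm up}$ bits per coordinate on each worker. If $\omega_{\rm dwn}>\omega_{\rm up}$, the server and any one worker together also need $(\frac12-o(1))\log_2\omega_{\rm dwn}$ bits per coordinate. These conditions are sufficient. If $\omega_{\rm dwn}\le\omega_{\rm up}$, server memory has no first-order value.

The next result also covers small efficiencies. Let

$$\Psi(S,b)=\frac{S+b}{\log_2(2+S/b)},\qquad\Psi(S,\infty)=\infty.$$

**Theorem 3 (All compression levels).** *Under Assumptions 1 to 3, suppose that $S_i=S_{\rm w}$ for all $i$, and set*

$$m_*=\min\{d,\ \Psi(S_{\rm w},b_{\rm up}),\ \Psi(S+S_{\rm w},b_{\rm dwn})\}.$$

*Then $\mathrm{Eff}\asymp m_*/d$, with universal constants. In the convex case ($\mu=0$), the minimax value of $\mathbb E[F(w_K)-F(w_*)]$ is $\asymp\sigma R\sqrt{d/(m_*NK)}$ for all sufficiently large $K$.*

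**Summary of rates.** Table 1 specializes Theorem 3 to workers without private memory.

*Table 1: Order of the asymptotic variance factor, for $S_{\rm w}=0$ and $\omega_{\rm up},\omega_{\rm dwn}\ge1$.*

| Server memory | Bound in [PD20, PD21] | Optimal order |
|---|---|---|
| None (degraded) | $\omega_{\rm up}\omega_{\rm dwn}$ (`Artemis`) | $\max\{\omega_{\rm up},\omega_{\rm dwn}\}$ |
| $S$ bits | – | $\max\{\omega_{\rm up},d/\Psi(S,b_{\rm dwn})\}$ |
| Unlimited (preserved) | $\omega_{\rm up}$ (`MCM`) | $\omega_{\rm up}$ |

**Comparison to previous results.** The product in the first row is not inherent to degraded models. It disappears when both links use the same random directions. Preserving the model improves the optimal order exactly when $\omega_{\rm dwn}\gg\omega_{\rm up}$. In that regime, $\Theta(b_{\rm up}\log(b_{\rm up}/b_{\rm dwn}))$ server bits are necessary and sufficient to match the order of `MCM`.

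**Proofs.** Appendix A proves Theorem 1. Appendix B constructs the algorithm, and Appendix C derives Theorems 2 and 3.

## 4 Conclusion and open directions

The benefit of a preserved central model can be measured in bits, and reproducing it on the workers multiplies the storage by $N$.

Our upper bounds are asymptotic in $K$, and we have not optimized their transient terms. We leave open heterogeneous objectives, noise with only two moments, and sharp constants at moderate compression.

## Appendix A. Proof of the lower bound

### A.1 Information must survive at every time scale

**Lemma 1.** *Let $(\mathcal F_t)$ be a filtration with $\mathcal F_0$ trivial. Let $\xi_1,\dots,\xi_K$ be square-integrable martingale differences, and let $\varphi=\mathbb E[\sum_k\xi_k\mid O]$ for an $\mathcal F_K$-measurable $O$. Suppose that $\mathbb E[\varphi\mid\mathcal F_t]$ is a function of an $\mathcal F_t$-measurable state $Z_t$. Put $Z_t=Z_K$ for $t>K$, and*

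$$a_{k,t}=\mathbb E\big\|\mathbb E[\xi_k\mid\mathcal F_{k-1},Z_t]\big\|^2.$$

*If $\sum_{k\in(t-n,t]\cap[1,K]}a_{k,t}\le\Gamma$ for every $t$, then $\mathbb E\|\varphi\|^2\le(K+n)\Gamma/\Lambda_n$.*

*Proof.* Let $V=\mathbb E\|\varphi\|^2$ and $\varphi_t=\mathbb E[\varphi\mid\mathcal F_{\min(t,K)}]$. For any $j\ge1$,

$$V=\sum_k\mathbb E\langle\xi_k,\varphi\rangle=\sum_k\mathbb E\langle\xi_k,\varphi_{k+j-1}-\varphi_{k-1}\rangle.$$

The $k$-th difference is measurable with respect to $(\mathcal F_{k-1},Z_{k+j-1})$. Each increment of the martingale $(\varphi_t)$ occurs in at most $j$ differences, so their second moments sum to at most $jV$. Cauchy–Schwarz gives

$$V/j\le\sum_ka_{k,k+j-1}.$$

Sum over $j\le n$ and group the terms by $t=k+j-1<K+n$. ∎

### A.2 Worker memories average, even with feedback

Let $W=(W^1,\dots,W^N)$ consist of independent standard Brownian motions in $\mathbb R^d$ on $[0,n]$, with natural filtration $(\mathcal F_t)$. For $v=(v^1,\dots,v^N)$, write $\bar v=N^{-1/2}\sum_iv^i$. Note that $\|\bar v\|\le\|v\|$.

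**Lemma 2.** *Let $Y$ and $M$ be functions of $W$ taking at most $e^u$ and $e^{s_0}$ values. For each $y$, let $M^i(y)$ be a function of $W^i$ alone, taking values in a set of size at most $e^{s_i}$. Put $s=N^{-1}\sum_{i=1}^Ns_i$ and $Z=(Y,M^1(Y),\dots,M^N(Y),M)$. Then*

$$\sum_{k=1}^n\mathbb E\big\|\mathbb E[\bar W_k-\bar W_{k-1}\mid\mathcal F_{k-1},Z]\big\|^2\le2s_0+2(\sqrt s+7\sqrt u)^2.$$

*Proof.* **Step 1: drifts of events.** For an event $E\in\mathcal F_n$ of positive probability, write

$$p_t^E=\mathbb P(E\mid\mathcal F_t)=\mathbb P(E)+\int_0^t\langle\pi^E,dW\rangle,\qquad v^E=\frac{\pi^E}{p^E}\mathbf 1_{\{p^E>0\}}.$$

A nonnegative martingale stays at zero once it gets there, so $p^Ev^E=\pi^E$ almost everywhere.

We use Föllmer's theorem [Föl85, Leh13]: under $\mathbb P(\cdot\mid E)$, the process $W-\int v^Edt$ is an $(\mathcal F_t)$-Brownian motion, and

$$\mathbb E\Big[\int_0^n\|v^E\|^2dt\,\Big|\,E\Big]=2\ln\frac1{\mathbb P(E)}.\tag{1}$$

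Now let $E\subset E'$. On $E'$, Itô's formula gives

$$\ln\frac1{\mathbb P(E')}=\int_0^n\langle v^{E'},dW\rangle-\frac12\int_0^n\|v^{E'}\|^2dt.$$

Take expectations given $E$. This is legitimate because (1) for $E'$ makes $v^{E'}$ square-integrable given $E$. Combining with (1) for $E$,

$$\mathbb E\Big[\int_0^n\|v^E-v^{E'}\|^2dt\,\Big|\,E\Big]=2\ln\frac{\mathbb P(E')}{\mathbb P(E)}.\tag{2}$$

**Step 2: three nested events.** For each value $(y,m^1,\dots,m^N,m)$ of $Z$, define

$$E_2=\bigcap_i\{M^i(y)=m^i\},\qquad E_1=E_2\cap\{Y=y\},\qquad E_0=E_1\cap\{M=m\}.$$

Let $v_2,v_1,v_0$ be their drifts, evaluated at the realized value of $Z$. Write $\|v\|_*^2=\mathbb E\int_0^n\|v\|^2dt$. By (1), (2) and the bound of entropy by log-cardinality,

$$\|v_1\|_*^2\le2(Ns+u),\qquad\|v_0-v_1\|_*^2\le2s_0.$$

For fixed $y$, the events $E_2$ partition the probability space. Summing over $(y,m^1,\dots,m^N)$, (2) and Jensen's inequality give

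$$\|v_1-v_2\|_*^2=2\sum\mathbb P(E_1)\ln\frac{\mathbb P(E_2)}{\mathbb P(E_1)}\le2\ln\sum\mathbb P(E_2)\le2u.\tag{3}$$

Since $\pi^{E_1}=\sum_m\pi^{E_0}$, we have $\mathbb E[v_{0,t}\mid\mathcal F_t,Y,(M^i(Y))_i]=v_{1,t}$ for almost every $t$. By Pythagoras,

$$\|\bar v_0\|_*^2\le\|\bar v_1\|_*^2+2s_0.\tag{4}$$

**Step 3: decoupling.** Let $\alpha^i(y)$ be the drift of $W^i$ associated with the event that $M^i(y)$ takes its realized value. It is a function of $W^i$ with values in $\mathcal H=L^2([0,n];\mathbb R^d)$. Because $p^{E_2}$ is a product over workers,

$$v_2=(\alpha^1(Y),\dots,\alpha^N(Y)).$$

For fixed $y$, both $W^i$ and $W^i-\int\alpha^i(y)dt$ are Brownian motions under $\mathbb P$. For the second, this holds conditionally on each value of $M^i(y)$. Hence, for deterministic $f\in\mathcal H$, the variable $\langle f,\alpha^i(y)\rangle$ is a difference of two $\mathcal N(0,\|f\|^2)$ variables. Cauchy–Schwarz yields

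$$\mathbb E e^{\langle f,\alpha^i(y)\rangle}\le e^{2\|f\|^2}.$$

For a set $I$ of workers, let $A_I(y)=N^{-1/2}\sum_{i\in I}\alpha^i(y)$. Conditioning on $(W^i)_{i\in I}$ shows that, for every $\lambda>0$,

$$\mathbb E\exp\big(\lambda\langle A_I(y),A_{I^c}(y)\rangle-2\lambda^2\|A_I(y)\|^2\big)\le1.$$

Sum over $y$ and apply Jensen's inequality:

$$\mathbb E\big[\lambda\langle A_I(Y),A_{I^c}(Y)\rangle-2\lambda^2\|A_I(Y)\|^2\big]\le u.$$

Set $a=\|\bar v_2\|_*$ and $D=\|v_2\|_*/\sqrt N$. Averaging over a uniformly random set $I$ gives

$$\frac\lambda4(a^2-D^2)-\frac{\lambda^2}2(a^2+D^2)\le u.$$

If $a>D$, optimizing $\lambda$ gives $(a^2-D^2)^2\le32u(a^2+D^2)$. In all cases, therefore, $a\le D+4\sqrt{2u}$.

**Step 4: conclusion.** Step 2 gives $D\le\sqrt{2s}+2\sqrt{2u}$. With (3),

$$\|\bar v_1\|_*\le a+\sqrt{2u}\le\sqrt{2s}+7\sqrt{2u}.$$

By Föllmer's theorem,

$$\mathbb E[\bar W_k-\bar W_{k-1}\mid\mathcal F_{k-1},Z]=\mathbb E\Big[\int_{k-1}^k\bar v_0\,dt\,\Big|\,\mathcal F_{k-1},Z\Big].$$

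The sum in the lemma is thus at most $\|\bar v_0\|_*^2$, and (4) completes the proof. ∎

### A.3 Proof of Theorem 1

Take $F(w)=\frac\mu2\|w-\theta\|^2$ and

$$g_k^i(w)=\mu(w-\theta)-\frac\sigma{\sqrt d}\xi_k^i,$$

where the $\xi_k^i$ are independent standard Gaussian vectors. Assumption 2 holds. A worker knows its query point, so its gradient is equivalent to the observation

$$X_k^i=\vartheta+\xi_k^i,\qquad\vartheta=\mu\sqrt d\,\theta/\sigma.$$

Fix the seed and $\vartheta$. The finite-valued variable $(Y_{\le K},M_K)$ has score $\mathbb E[\sum_{i,k}\xi_k^i\mid Y_{\le K},M_K]$. We show that the second moment of this score, which is the trace of the Fisher information, is at most $J$.

**Splitting the workers.** Reveal the larger variable

$$O=(X^{\mathcal A},U^{\mathcal B},Y_{\le K},M_K),$$

where superscripts collect all rounds for the indicated workers. By Jensen's inequality, this can only increase the second moment.

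Fix $X^{\mathcal A}$. By induction on the rounds, the event $\{(U^{\mathcal B},Y_{\le K},M_K)=(\mathbf u,y,m)\}$ is the intersection of the following conditions:

- For each $i\in\mathcal B$, worker $i$ sends $\mathbf u^i$ when fed the broadcasts $y$. This depends only on $X^i$.
- The remaining system produces $(y,m)$ when fed the messages $\mathbf u$. This depends only on $X^{\mathcal C}$.

So the data of the blocks $\mathcal A$, $\{i\}$ for $i\in\mathcal B$, and $\mathcal C$ are conditionally independent given $O$.

For a block $P$, let $\xi^P=\sum_{i\in P,k}\xi_k^i$ and $\varphi^P=\mathbb E[\xi^P\mid O]$. Distinct blocks satisfy

$$\mathbb E\langle\varphi^P,\varphi^{P'}\rangle=\mathbb E\langle\xi^P,\xi^{P'}\rangle=0.$$

It remains to bound each $\mathbb E\|\varphi^P\|^2$. Block $\mathcal A$ contributes $|\mathcal A|Kd$.

For any other block, we also reveal and fix all data outside the block, which again only increases the second moment. We realize the block's noises as unit-time increments of Brownian motions, and take $(\mathcal F_t)$ to be their filtration.

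**A worker $i\in\mathcal B$.** Put $Z_t=(U^i_{\le t},M_t^i)$. The broadcasts and all other memories at time $t$ are now functions of $U^i_{\le t}$. Hence $O$ is a function of $Z_t$ and the noises after time $t$, as Lemma 1 requires.

Given the past at the start of a window of at most $n$ rounds, the state at its end takes at most $2^{S_i+nb_{\rm up}}$ values. Apply Lemma 2 with one worker, $u=s=0$, and this state as $M$. We obtain Lemma 1 with

$$\Gamma=2\ln2\,(S_i+nb_{\rm up}).$$

**The block $\mathcal C$.** Put

$$Z_t=(Y_{\le t},M_t,(M_t^i)_{i\in\mathcal C}),\qquad\xi_k=|\mathcal C|^{-1/2}\sum_{i\in\mathcal C}\xi_k^i.$$

The messages and memories of workers outside $\mathcal C$ are now functions of the broadcasts. So $O$ is again a function of $Z_t$ and later noises.

Condition on the past at the start of a window of at most $n'$ rounds. Let $Y$ be the broadcasts in the window, and let $M$ be the server's memory at its end. Let $M^i(y)$ be the memory that worker $i$ would have at that time if fed $y$. This depends only on that worker's noise. Lemma 2 applies with

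$$u=n'b_{\rm dwn}\ln2,\qquad s=S_{\mathcal C}\ln2,\qquad s_0=S\ln2.$$

Lemma 1, multiplied by $|\mathcal C|$, gives the last term of $J$.

**From information to risk.** The van Trees inequality [GL95] states that

$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}I(\vartheta)+\operatorname{tr}I_{\rm prior}}$$

for a regular model and a smooth prior vanishing on the boundary of its support. Here $I$ denotes Fisher information. Our model is regular, since each output has probability either identically zero or smooth and positive in $\vartheta$.

Use the product $\cos^2$ prior on $[-\mu R/\sigma,\mu R/\sigma]^d$. It ensures $\|\theta\|\le R$ and has $\operatorname{tr}I_{\rm prior}=d\pi^2\sigma^2/(\mu R)^2$. Rescale from $\vartheta$ to $\theta$ and average over the seed. ∎

## Appendix B. The algorithm

In this appendix, $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We use Burkholder's inequality in the form

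$$\Big\|\sum_t\Delta_t\Big\|_q\le C_q\Big(\sum_t\|\Delta_t\|_q^2\Big)^{1/2}$$

for martingale differences $\Delta_t$ and $q\ge2$.

### B.1 An unbiased finite-memory accumulator

**Lemma 3.** *Fix $\eta>0$. For a length $\ell\ge1$, a precision $h\ge\ell^\eta$ and a scale $\lambda>0$, there is a streaming procedure using shared randomness and*

$$\beta(\ell,h)=\lceil\log_2(h^2\sqrt\ell)\rceil+4$$

*bits, whose decoded final state $\hat y$ satisfies $\mathbb E[\hat y\mid x]=\sum_tx_t$ for all inputs $x_1,\dots,x_\ell\in\mathbb R$.*

*Suppose also that $\|x_1+\dots+x_t\|_q\le A_q\lambda$ for all $t$ and all $q\ge2$. Then $\|\hat y-\sum_tx_t\|_q\le A'_q\lambda/h$, where $(A'_q)$ depends only on $(A_q)$ and $\eta$.*

*Proof.* Let $\delta=\lambda/(h\sqrt\ell)$, $T=\delta\lceil h^2\sqrt\ell\rceil\ge h\lambda$, and $z_0=0$.

At step $t$, clip $z_{t-1}+x_t$ to $[-T,T]$ and call the removed amount $o_t$. Round the clipped value to an adjacent point $z_t$ of $\delta\mathbb Z$, without bias, and call the rounding error $r_t$.

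Independently, draw a shared uniform time $\tau\in\{1,\dots,\ell\}$ and a shared threshold $\Theta$ with density $\lambda/(\lambda+x)^2$ on $(0,\infty)$. At time $\tau$, also store $c=\operatorname{sign}(o_\tau)\mathbf 1_{\{|o_\tau|>\Theta\}}$. There are at most $15h^2\sqrt\ell$ states. Decode by

$$\hat y=z_\ell+\ell c(\lambda+\Theta)^2/\lambda.$$

We have $z_\ell=\sum x_t-\sum o_t+\sum r_t$. Averaging the second term of $\hat y$ over $(\tau,\Theta)$ gives $\sum o_t$. Given $x$, the $r_t$ are martingale differences bounded by $\delta$. This proves unbiasedness, and shows that partial sums of the $r_t$ have $L^q$ norm at most $C_q\lambda/h$.

Let $E$ be the event that some $o_t$ is nonzero. At the first such time, $|\sum_{j\le t}x_j+\sum_{j<t}r_j|>h\lambda$. Thus, for every $p\ge2$,

$$\mathbb P(E)\le\ell(A_p+C_p)^ph^{-p}.$$

Moreover $|o_t|\le|x_t|$. The two overflow terms in the error are therefore bounded by $\mathbf 1_E\sum_t|x_t|$ and $\mathbf 1_E\,\ell(\lambda+|x_\tau|)^2/\lambda$. By Cauchy–Schwarz, their $L^q$ norms are $O(\ell\lambda\,\mathbb P(E)^{1/(2q)})$. Since $\ell\le h^{1/\eta}$, a large enough $p$ makes this $O(\lambda/h)$. ∎

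### B.2 Sharing the accumulators between server and workers

Choose lengths $\ell_1,\ell_2$, precisions $h_j\ge\ell_j^\eta$, and integers $m_0,m_1,\dots,m_N\in[0,d]$. Put

$$\ell=\ell_1\ell_2,\qquad\beta_j=\beta(\ell_j,h_j),\qquad\bar m=N^{-1}\sum_{i=1}^Nm_i,$$

and assume $\bar m>0$.

The algorithm runs in epochs. During an epoch, all workers query the same public point $w$. They draw a fresh shared Haar-random orthonormal basis $(e_j)$, and worker $i$ handles the coordinates $j\le m_i$ in this basis. An epoch contains $\ell_2$ blocks, each with $\ell_1$ sampling rounds followed by an upload phase.

1. **First stage.** Within a block, worker $i$ accumulates $\langle e_j,g_k^i\rangle$ for each $j\le m_i$, with parameters $(\ell_1,h_1)$.
2. **Second stage**, with parameters $(\ell_2,h_2)$. For $j\le m_0$, the workers upload their first-stage states after each block, all following the same coordinate schedule. The server adds the decoded values and feeds the sum to its own accumulator for $j$. For $j>m_0$, each worker feeds its decoded value to its own second accumulator.
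3. **End of the epoch.** For $j\le m_0$, the server broadcasts its state. For $j>m_0$, the workers upload their second-stage states. In the round they arrive, the server adds the decoded values, encodes the sum by Lemma 3 with parameters $(1,h_2)$, and broadcasts it.

Every accumulator uses fresh randomness. Its scale is $\lambda=\sigma\sqrt{\nu/d}$, where $\nu$ is the number of gradient samples represented by its total input. The memory requirements are

$$m_0\beta_2\le S,\qquad m_i\beta_1+(m_i-m_0)_+\beta_2\le S_i.\tag{5}$$

Let $V_j$ be the decoded broadcast for coordinate $j$, with $V_j=0$ if no worker handles it. Everyone forms

$$\hat g=\frac d{\ell N\bar m}\sum_jV_je_j.$$

In epoch $p$, the model is updated by $w\leftarrow\Pi(w-\hat g/(\mu p))$. Here $\Pi$ projects onto the ball of radius $R$, and the initial point is $0$.

**Proposition 1.** *Let $h=\min(h_1,h_2)$. For $\|w\|\le R$,*

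$$\mathbb E\hat g=\nabla F(w),\qquad\mathbb E\|\hat g\|^2\le v+\kappa\|\nabla F(w)\|^2,\qquad v=\Big(1+\frac{C_\eta}{h^2}\Big)\frac{d\sigma^2}{\ell N\bar m}.\tag{6}$$

*The constant $C_\eta$ depends only on $\eta$. The constant $\kappa$ depends on the problem and algorithm parameters, but not on the instance or on $K$. If the budgets are respected and an epoch lasts $T_{\rm ep}$ rounds, then*

$$\mathrm{Eff}\ge\frac{\bar m}d\cdot\frac\ell{T_{\rm ep}}\cdot\frac1{1+C_\eta/h^2}.\tag{7}$$

*Proof.* Let $N_j$ be the number of workers handling coordinate $j$, so $\sum_jN_j=N\bar m$. Given the basis and the gradients, $V_j$ is unbiased for the sum of the corresponding $N_j\ell$ projected gradients. Since $\mathbb E[e_je_j^\top]=I/d$, we get $\mathbb E\hat g=\nabla F(w)$.

Suppose first that $\|\nabla F(w)\|\le\sigma/\sqrt{dN\ell}$. Each projected noise has $L^q$ norm at most $q\sigma/\sqrt d$. By Burkholder's inequality, a sum of at most $\nu\le N\ell$ projected gradients has $L^q$ norm $O_q(\sigma\sqrt{\nu/d})$.

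A partial sum of any accumulator's inputs is such a sum, plus errors from earlier stages. Within one stage, these errors are conditionally independent and centered, and their squared scales sum to at most $\sigma^2\nu/d$. Lemma 3 and Burkholder's inequality therefore apply stage by stage, with constants depending only on $q$ and $\eta$. The errors are orthogonal to each other and to the exact sum, so

$$\mathbb EV_j^2\le\Big(1+\frac{C_\eta}{h^2}\Big)\frac{N_j\ell\sigma^2}d+\frac{N_j^2\ell^2}d\|\nabla F(w)\|^2.$$

This gives (6) for small gradients.

In general $\|\nabla F(w)\|\le2LR$. The same argument, with constants $A_q$ now depending on all parameters, bounds $\mathbb E\|\hat g\|^2$ uniformly. Enlarging $\kappa$ then covers the gradients of norm greater than $\sigma/\sqrt{dN\ell}$.

Let $\rho_p$ be the mean squared error before epoch $p$. Strong convexity, smoothness and (6) give

$$p^2\rho_{p+1}\le(p-1)^2\rho_p+\frac{\kappa L^2}{\mu^2}\rho_p+\frac v{\mu^2}.$$

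Summing and using $\rho_p\le4R^2$ gives $\rho_p=O(1/p)$. Substituting this back gives $p^2\rho_{p+1}\le pv/\mu^2+O(\log p)$, uniformly over instances. Taking $p=\lfloor K/T_{\rm ep}\rfloor$ proves (7). ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

**Upper bound on the efficiency.** Place each worker in $\mathcal A$, $\mathcal B$ or $\mathcal C$ according to whether the first, second or third term attains its minimum. In Theorem 1, take $n=\lfloor\omega_{\rm up}\rfloor$ (if $\mathcal B\neq\emptyset$) and $n'=\lfloor\omega_{\rm dwn}\rfloor$. Then

$$nb_{\rm up}\le d,\qquad n'b_{\rm dwn}\le d,\qquad\Lambda_n\ge\ln\omega_{\rm up},\qquad\Lambda_{n'}\ge\ln\omega_{\rm dwn}.$$

By the definition of $\mathcal C$, we have $S_{\mathcal C}\le\frac d2\log_2\omega_{\rm dwn}$. Expanding the square shows that $\lim_KJ/(NKd)$ exceeds the claimed formula by at most $O((\log\omega_0)^{-1/2})$.

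**Achievability.** Fix a small $\eta\in(0,1)$ and put $\omega=\max(\omega_{\rm up},\omega_{\rm dwn})$. Replacing $\omega_{\rm dwn}$ by $\omega$ does not change the claimed formula. Choose

$$\ell_1=\lceil\omega_{\rm up}^{1+\eta}\rceil,\quad h_1=\omega_{\rm up}^\eta,\quad\ell_2=\lceil\omega^{1+\eta}/\ell_1\rceil,\quad h_2=\omega^\eta.$$

For large $\omega_0$, we have $h_j\ge\ell_j^{\eta/3}$ and

$$\beta_1\le(\tfrac12+5\eta)\log_2\omega_{\rm up},\qquad\beta_1+\beta_2\le(\tfrac12+5\eta)\log_2\omega.$$

By Assumption 3, any one accumulator state fits in a message. Each upload phase takes at most $2\omega_{\rm up}\beta_1+1=o(\ell_1)$ rounds. The end of the epoch takes at most $2\omega\beta_2+1=o(\ell)$ rounds. Thus $\ell/T_{\rm ep}\to1$ and $h\to\infty$ as $\omega_0\to\infty$.

Set

$$m_0=\min\{d,\lfloor S/\beta_2\rfloor\},\qquad m_i=\left\lfloor\min\Big\{d,\frac{S_i}{\beta_1},\frac{S_i+m_0\beta_2}{\beta_1+\beta_2}\Big\}\right\rfloor.$$

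These satisfy (5), and

$$m_i\ge\min\Big\{d,\frac{S_i}{\beta_1},\frac{S_i+S}{\beta_1+\beta_2}\Big\}-2.$$

Indeed, if $m_0<d$, then $m_0\beta_2\ge S-\beta_2$. If $m_0=d$, the third term defining $m_i$ is a weighted average of the first two.

Hence $\bar m/d$ is at least the claimed formula divided by $1+10\eta$, minus $2/d$. Note that $d\ge\omega_0$. Apply (7), which is not needed if $\bar m=0$, choosing first $\eta$ and then $\omega_0$.

If $b_{\rm up}=\infty$, omit the first stage and pass on raw projected gradients in each sampling round. The argument is unchanged with $\ell_1=1$, $\beta_1=0$, $h=h_2$ and $S_i/\beta_1=\infty$. ∎

### C.2 Proof of Theorem 3

**Upper bound on the efficiency.** Apply Theorem 1 three times, with all workers in the same set.

- The set $\mathcal A$ gives $\mathrm{Eff}\le1$.
- The set $\mathcal B$, with $n=\lceil1+S_{\rm w}/b_{\rm up}\rceil$, gives $\mathrm{Eff}\le4\Psi(S_{\rm w},b_{\rm up})/d$.
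- The set $\mathcal C$, with $n'=\lceil1+(S+S_{\rm w})/b_{\rm dwn}\rceil$, gives $\mathrm{Eff}\le200\Psi(S+S_{\rm w},b_{\rm dwn})/d$.

We used $\Lambda_n\ge\ln(n+1)$ and $(\sqrt x+7\sqrt y)^2\le50(x+y)$.

**Achievability.** Take $m_0=\dots=m_N=m=\max\{1,\lfloor m_*/40\rfloor\}$ and $\eta=1$. Consider one stage with memory $S'$ and outgoing budget $b$, where $m=1$ or $m\le\Psi(S',b)/20$.

- If $4m\le b$, use length and precision $1$. The four-bit states are sent as soon as they are computed, with no storage or waiting.
- Otherwise $S'>4b$. Use length and precision $x^2$, where $x=\lceil m/b\rceil\le2+S'/b$. Each state has $\beta\le5\log_2x+5\le b$ bits, and $m\beta\le(S'+b)/2\le S'$. Sending all states takes at most $2m\beta/b+1\le11x^2$ rounds.

Observe that $\Psi(S+S_{\rm w},b)\le2\Psi(\max(S,S_{\rm w}),b)$. If $S\ge S_{\rm w}$, use the construction above with $(S_{\rm w},b_{\rm up})$ for the first stage and $(S,b_{\rm dwn})$ for the second.

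If $S<S_{\rm w}$, use it with $(S_{\rm w},\min(b_{\rm up},b_{\rm dwn}))$ for the first stage, and take $\ell_2=h_2=1$. At most $b_{\rm dwn}/4$ coordinates then arrive per round, so the server can encode and broadcast them immediately.

In both cases $T_{\rm ep}\le23\ell$, and (7) gives $\mathrm{Eff}\gtrsim m_*/d$.

**Convex case.** The choices above give $J\lesssim NKm_*$ for large $K$. Use the instances of Theorem 1 with $\mu=\pi\sigma/(R\sqrt{J/d})$, which is at most $L$ for large $K$. The expected excess loss is at least

$$\frac{\mu R^2}{4\pi^2}=\frac{\sigma R}{4\pi\sqrt{J/d}}.$$

Conversely, (6) does not use strong convexity. Run $P=\lfloor K/T_{\rm ep}\rfloor$ epochs with the constant step $\gamma=R/\sqrt{vP}$, and average the iterates. Since $\|\nabla F\|^2\le2L(F-F(w_*))$, the usual telescoping argument bounds the expected excess loss, once $\gamma\kappa L<1$, by

$$\frac{R^2/(\gamma P)+\gamma v}{2(1-\gamma\kappa L)}.$$

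For large $K$, this is $O(\sigma R\sqrt{d/(m_*NK)})$. ∎

## References

[AGL+17] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[BGL+24] M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

[BGW20] M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

[BHÖ20] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[Föl85] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[GL95] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

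[GTR23] K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends. ICML, 2023. arXiv:2209.15218.

[HCYY22] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.

[JGC26] T. Jiang, M. Gao, S. Cai. Exact minimax one-bit unbiased compression: heavy-tail necessity and finite-randomness approximation. arXiv:2609.27860.

[Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.

[LZR+23] B. Li, S. Zheng, P. Raman, A. Shrivastava, G. Giannakis. Contractive error feedback for gradient compression. arXiv:2312.08538.

[Ooh98] Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. IEEE Trans. Inf. Theory, 1998.

[PD20] C. Philippenko, A. Dieuleveut. Artemis: tight convergence guarantees for bidirectional compression in federated learning. arXiv:2006.14591.

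[PD21] C. Philippenko, A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. NeurIPS, 2021. arXiv:2102.12528.

[RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.

[SSR20] M. Safaryan, E. Shulgin, P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. arXiv:2002.08958.

[SYKM17] A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

[Tyu25] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[WWD26] Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
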